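\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Memory Augmented Adaptive Control of Strict Feedback Systems:\\ From Ultimate Boundedness to Asymptotic Tracking\\ under Delay and Summable Abrupt Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tracking for strict feedback systems whose functions are unknown and can change abruptly, and whose state is measured without noise but with a delay. The functions are smooth, with known bounds on bounded sets, and the control gains have known signs. Muthirayan and Khargonekar proved that a memory augmented neural controller is uniformly ultimately bounded for a fixed plant without delay. We propose a different controller, with a growing memory, whose tracking error converges to zero whenever the sizes of the changes are summable. The result is global without delay and semi-global for small delays. For forward complete classes of plants it is global for every delay at which any controller achieves global ultimate boundedness. This covers all delays when the drift terms grow sublinearly and the gains lie between positive constants. For arbitrary changes the closed loop remains bounded, and the integral of the $(n+2)$th power of the error, where $n$ is the order, grows at most linearly with their total size. We also show that summability cannot be weakened when the delay is positive, and that no finite-dimensional locally Lipschitz controller has the same guarantee.
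\end{abstract}

\section{Introduction}

A person who catches a ball cannot rely on reaction alone, since what is seen is already out of date. Accuracy has to come from experience. Learning machines have been given external memories so that they too can draw on experience \cite{graves}, and such memories have been brought into adaptive control \cite{mk0,mk}. The stability theorems in \cite{mk0,mk} give ultimate boundedness, which neural controllers without a memory also achieve. This paper asks whether a memory can turn bounded tracking into asymptotic tracking when measurements arrive late and the plant keeps changing.

We consider strict feedback systems, for which backstepping is the standard design method \cite{kkk,fk}. Zhang, Ge and Hang \cite{zgh} combined it with neural networks (NNs) and proved ultimate boundedness. Much more is now known when there is no delay. Bechlioulis and Rovithakis \cite{br} enforced prescribed error bounds without approximators. Asymptotic tracking has been obtained by integrating the sign of the error \cite{patre,cao,gk}, by funnels that shrink to zero \cite{lt,bir}, and, for matched uncertainty in a reproducing kernel Hilbert space, by kernel adaptation \cite{bts}. Mao et al.\ \cite{mao} obtained finite-time tracking with sliding modes. These designs act on the current error.

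For systems with delay, Krstic \cite{krstic} and Karafyllis and Krstic \cite{kk} compensated arbitrary delays in forward complete plants whose model is known. Bresch-Pietri and Krstic \cite{bpk} treated linear plants with unknown parameters. For unknown nonlinear functions, Berger, Bikas, Hachmeister and Rovithakis \cite{bbhr} studied prescribed performance under measurement and input delays, and Dai et al.\ \cite{dai} studied Gaussian process learning under computational delays. The aim in these two works is a bound on the error. We are not aware of an earlier proof of asymptotic tracking of general commands for unknown strict feedback systems under a positive delay.

The closest ideas come from discrete time. Xie and Guo \cite{xg,guo} controlled a first order plant with an unknown Lipschitz function by storing past data and switching between a stabilizing law and a tracking law. Bounding a function by cones centered at the data is the basis of set membership identification \cite{mn} and of Lipschitz interpolation, for which Calliess \cite{cal} proved tracking guarantees. Ho, Le, Doyle and Yue \cite{ho} bounded the number of mistakes of a controller that follows models consistent with the data. We use the switching, the cones and the counting of mistakes. After an abrupt change, however, no model need be consistent with the stored data. We therefore project onto each cone in turn, and measure the changes by their path length, as is done in online learning \cite{zink}.

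Our starting point is Theorem 2 of Muthirayan and Khargonekar \cite{mk}. It states that their backstepping memory augmented NN (MANN) controller is uniformly ultimately bounded for a sufficiently large gain. The proof treats a fixed plant, undelayed measurements and initial errors in a compact set that depends on the gain. Abrupt changes are studied there by simulation. We keep the plant structure and the idea of correcting a network with an external memory, and we replace the memory interface and the control law. Assuming known signs, known local bounds and noise-free measurements, our contributions are:
\begin{itemize}
\item[(i)] {\it asymptotic tracking under summable abrupt changes}, globally without delay and semi-globally with small delay, together with an error bound for arbitrary changes;
\item[(ii)] a proof that, for forward complete classes, {\it every delay that permits global ultimate boundedness also permits global asymptotic tracking};
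\item[(iii)] proofs that {\it summability is necessary} under a positive delay, and that {\it finite-dimensional locally Lipschitz controllers}, such as that of \cite{mk}, cannot achieve (i).
\end{itemize}

Section \ref{sec:prel} states the problem. Section \ref{sec:arch} describes the architecture and the memory. Section \ref{sec:alg} gives the algorithm and the main theorem, and Section \ref{sec:disc} discusses its sharpness. The proofs are in the appendix.

\section{Problem Preliminaries}\label{sec:prel}

We write $|\cdot|$ for the $\ell^1$ norm, $a_+=\max\{a,0\}$ and $\mathbf{x}_i=(x_1,\dots,x_i)$.

\subsection{Problem Setup}

A plant $P=(f_1,g_1,\dots,f_n,g_n)$ is a system
\begin{equation}\label{eq:plant}
\dot x_i=f_i(\mathbf{x}_i)+g_i(\mathbf{x}_i)x_{i+1},\quad 1\le i\le n,\qquad x_{n+1}=u,\qquad y=x_1 .
\end{equation}
It is an unknown member of a known class $\mathcal P$. The command is $y_d$ and the tracking error is $e=y-y_d$.

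\begin{assumption}\label{ass}
(i) For every $P\in\mathcal P$, the functions $f_i,g_i$ are of class $C^{n-i+1}$ and $g_i>0$. On $|\mathbf{x}_i|\le R$, the function $1/g_i$ and the partial derivatives of $f_i,g_i$ of orders $0,\dots,n-i+1$ are bounded by a known number $B(R)$ that does not depend on $P$.\\
(ii) The command is of class $C^n$, with $|y_d^{(i)}|\le Y$ for $0\le i\le n$ and a known $Y>0$. The current values of these derivatives are available.
\end{assumption}

The growth of $B$ is not restricted, so any finite set of smooth plants with positive gains satisfies (i) for some $B$. The controller of \cite{mk} uses explicit bounds on the $g_i$ only. There the size of the $f_i$ enters through the requirement that the network and the gain be large enough.

A {\it schedule} is a right-continuous, piecewise constant map $t\mapsto P(t)\in\mathcal P$ with finitely many changes on bounded intervals. The state is continuous at a change. No dwell time is assumed, and the controller is not told of the changes. We fix a set of {\it admissible} schedules that is closed under the shifts $P(\cdot)\mapsto P(\cdot+s)$, $s\ge0$. Examples are the set of all schedules and the set of constant ones. The {\it size} of a change from $P$ to $\tilde P$ is
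\[
\delta=\max_i\max\bigl\{\|f_i-\tilde f_i\|_{C^{n-i}},\ \|g_i-\tilde g_i\|_{C^{n-i}}\bigr\},
\]
where the norms are taken over a ball whose radius $R_*$ is fixed in Section \ref{sec:nth}. Let $V(t)$ be the sum of the sizes of the changes in $[0,t]$.

A {\it controller with delay} $\tau\ge0$ is a deterministic rule that produces a locally bounded measurable input, where $u(t)$ depends on the state only through its values on $[0,t-\tau]$. The number $\tau$ is known.

A controller is {\it uniformly ultimately bounded (UUB) from radius $R$}, with ultimate radius $r$, if there are numbers $S_R,T_R$ with the following property. For every admissible schedule and every $|x(0)|\le R$, the solution exists for all time, $|x|+|u|\le S_R$, and $|x(t)|\le r$ for $t\ge T_R$. It is {\it globally UUB} if this holds for every $R$ with the same $r$.

The class is {\it forward complete} if, for all $R,U,T$, the solutions with an admissible schedule, $|x(0)|\le R$ and $|u|\le U$ exist on $[0,T]$ and have a common bound there.

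\subsection{Objective and Motivation}

We want a UUB controller for which $e(t)\to0$ whenever $V(\infty)<\infty$. The command need not be periodic or persistently exciting. Because of the delay, the input has to be right before its effect can be seen, so the controller must learn the unknown functions wherever the command leads it. It also cannot discard its memory after every change, since there may be infinitely many small ones. We need a memory for which the cost of a change is at most proportional to its size.

\section{Control Architecture}\label{sec:arch}

\subsection{Control Architecture}

The controller has three parts. The {\it safeguard} is any UUB controller, run with the zero command if it needs one. The {\it learning controller} uses one network and one memory to predict across the delay and to compute the input. The {\it supervisor} calls the safeguard when the learning controller has let the state grow too large.

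Time is divided into epochs $I_k=[t_k,t_{k+1})$, where $t_k=kh$, $h>0$ and $h\ge\tau$. At time $t_k$ the state is known on $[0,t_{k-1}]$. Learning takes place in the usual normal form coordinates.

\begin{lemma}\label{lem:nf}
Under Assumption \ref{ass}, each $P\in\mathcal P$ has a diffeomorphism $\Phi_P$ of $\R^n$ such that $z=\Phi_P(x)$ satisfies $z_1=y$ and
\[
\dot z_i=z_{i+1}\quad(i<n),\qquad \dot z_n=F_P(z,u)=a_P(z)+b_P(z)u,\qquad b_P>0 .
\]
On bounded sets, $\Phi_P$, $\Phi_P^{-1}$, $F_P$ and $1/b_P$ are bounded and Lipschitz, uniformly in $P$. Given $R$ and a bounded set $Q\subset\R^{n+1}$, there are $R_*$ and $C$ such that a change of size $\delta$ alters $\Phi_P$ on $\{|x|\le R\}$, and $F_P$ on $Q$, by at most $C\delta$.
\end{lemma}

Along a solution we put $z(t)=\Phi_{P(t)}(x(t))$ and $v(t)=F_{P(t)}(z(t),u(t))$. Note that $z$ can jump at a change.

\subsection{Memory Interface}

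The interface has a tolerance $\eps\ge0$, a slope $L\ge1$, a box $Q=Z\times[-\bar u,\bar u]$ with $Z\subset\R^n$ a cube, and a bound $\bar v$. Put
\[
\rho(z,u)=L|z|+\max\{Lu,\ u/L\}.
\]
This function is subadditive and $\rho(0)=0$. Call a function $M$ of $q=(z,u)$ {\it regular} on a set if
\[
M(q)-M(q')\le\rho(q-q')\qquad\text{for all $q,q'$ in that set.}
\]
A regular function is $L$-Lipschitz and increases in $u$ with slope at least $1/L$.

The network is a fixed function $M_0$ that is regular on $\R^{n+1}$. One may take $u$ plus any $L$-Lipschitz NN in $z$, or simply $M_0=u$. All adaptation takes place in the memory, which is an ordered list of slots and is initially empty. The network and the memory together define a model. We denote by $M_k$ the model before epoch $k$ is processed.

An epoch $I_k$ in which the safeguard is off is processed at time $t_{k+2}$. For this the controller forms piecewise continuous estimates $(\check z,\check v)$ of $(z,v)$ on $I_k$, clipped to $Z\times[-\bar v,\bar v]$. Their error is
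\[
\nu_k=\sup_{I_k}\bigl(|\check z-z|+|\check v-v|\bigr).
\]
The input will be uniformly continuous on each such epoch. Hence $(z,v)$ consists of $y$ and its first $n$ right derivatives, and is determined by the recorded output. We call the choice $\nu_k=0$ {\it exact derivatives}. Finite differences are treated in Section \ref{sec:fd}. Other epochs are not processed, and for them $\nu_k=0$.

\subsection{\it Memory Write}

The discrepancy of a processed epoch is
\[
\eta_k=\sup_{t\in I_k}\bigl|M_k(\check z(t),u(t))-\check v(t)\bigr| .
\]
If $\eta_k\le4\eps$, nothing is written. Otherwise the controller picks a time $s\in I_k$ at which the discrepancy is at least $\eta_k/2$, and appends one slot:
\begin{equation}\label{eq:write}
\text{Memory Write:}\qquad p=(\check z(s),u(s)),\qquad w=\check v(s).
\end{equation}
Let $\mathcal W$ be the set of epochs that produce a slot.

\subsection{\it Memory Read}

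A slot $(p,w)$ answers a query $q\in\R^{n+1}$ with an interval:
\begin{equation}\label{eq:read}
\text{Memory Read:}\qquad J_{p,w}(q)=\bigl[\,w-\eps-\rho(p-q),\ w+\eps+\rho(q-p)\,\bigr].
\end{equation}
The interval is nonempty by subadditivity. It contains the value at $q$ of every regular function that is within $\eps$ of $w$ at $p$.

\subsection{\it NN Output}

The output of the network is passed through the slots, from the oldest to the newest. Each slot moves it to the nearest point of its interval. Thus $M_{k+1}=M_k$ for $k\notin\mathcal W$, while for $k\in\mathcal W$,
\begin{equation}\label{eq:out}
\text{NN Output:}\qquad M_{k+1}(q)=\text{the point of $J_{p,w}(q)$ nearest to $M_k(q)$}.
\end{equation}

{\it Discussion}: A new slot overrides the older ones only where it contradicts them. With exact data, it moves the model toward the plant that produced the data at every query in $Q$, whatever the older slots contain. This is why changes need not be detected.

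Let $\Delta_k$ be the total size of the changes in $[t_k,t_{k+1}]$, and put
\begin{equation}\label{eq:gamma}
\gamma_k=\min\bigl\{1,\ \Delta_k+(L\nu_k-\eps)_+\bigr\},\qquad \Gamma_N=\sum_{k<N}\gamma_k .
\end{equation}
With exact derivatives, $\Gamma_N\le2V(t_N)$.

\begin{lemma}\label{lem:mem}
Let Assumption \ref{ass} hold, and let $R_*$ be as in Lemma \ref{lem:nf} for the box $Q$. Suppose that every $F_P$ is regular and bounded by $\bar v$ on $Q$, and that $(z,u)\in Q$ in every processed epoch. Then every $M_k$ is regular on $\R^{n+1}$, $\sup|M_{k+1}-M_k|\le\eta_k$ for every processed epoch, and
\[
\sum_{k\in\mathcal W,\ k<N}\min\{1,\eta_k\}^{n+2}\le C\Bigl(\int_Q|M_0-F_{P(0)}|\,dq+\Gamma_N\Bigr).
\]
The constant $C$ does not depend on $N$, $\eps$, the schedule or the trajectory.
\end{lemma}

\section{MANN Adaptive Control Algorithm and Stability}\label{sec:alg}

We first explain the design for a first order plant and then specify it for order $n$.

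\subsection{Control Algorithm for First Order System}

For $n=1$ we have $z=x_1$ and $F_P=f_1+g_1u$. An input with $F_P=\dot y_d-e$ would give $\dot e=-e$. At time $t_k$ the newest model is $M_{k-1}$. The learning controller integrates $\dot{\hat z}=M_{k-1}(\hat z,u)$ from the measurement $x_1(t_{k-1})$. On $I_k$ it solves
\[
M_{k-1}(\hat z,u)=\dot y_d-(\hat z-y_d)
\]
for $u$ and saturates the result. If the model is accurate along the resulting trajectory, the error decays. If it is not, a slot is written, and Lemma \ref{lem:mem} limits how often this can happen. The next statement is a special case of Theorem \ref{thm:main} and Corollary \ref{cor:any} below.

\begin{theorem}\label{thm:first}
Let $n=1$ and let Assumption \ref{ass} hold, with $|f_1|\le A$ and $0<\underline g\le g_1\le\bar g$ throughout the class. Take $\eps=0$ and exact derivatives. For every $\tau>0$ the design of Section \ref{sec:nth} can be carried out so that the controller is globally UUB and $\int_0^t|e|^3\le C_0+CV(t)$, where only $C_0$ depends on $x(0)$. If $V(\infty)<\infty$, then $e(t)\to0$.
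\end{theorem}

\subsection{Control Algorithm for $n$th Order System}\label{sec:nth}

Let $z_d=(y_d,\dots,y_d^{(n-1)})$, $\tilde z=z-z_d$ and
\[
v^\circ(z,t)=y_d^{(n)}(t)-\sum_{i=1}^n\binom{n}{i-1}\bigl(z_i-y_d^{(i-1)}(t)\bigr).
\]
If $v=v^\circ$, then $\dot{\tilde z}=\Lambda\tilde z$, where $\Lambda$ is the companion matrix of $(s+1)^n$. The norm $\|\zeta\|=\sup_{t\ge0}\exp(t/2)|\exp(\Lambda t)\zeta|$ satisfies $|\zeta|\le\|\zeta\|$ and $\|\exp(\Lambda t)\zeta\|\le\exp(-t/2)\|\zeta\|$.

{\it Design constants.} Let $r$ be the ultimate radius of the safeguard. The constants are chosen in the following order. The conditions refer to all plants in $\mathcal P$, admissible schedules and commands.
\begin{itemize}
\item[(D1)] $r'\ge r$ is such that solutions with $|x(0)|\le r$ and $u=0$ satisfy $|x|\le r'$ on $[0,2h]$.
\item[(D2)] $E$ bounds $\|\Phi_P(x)-z_d\|$ for $|x|\le r'$. The radius $R_1>r'$ is such that $\|\Phi_P(x)-z_d\|\ge E+1$ for $|x|\ge R_1$. The level $\bar u\ge1$ is such that
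\[
F_P(z,-\bar u)\le v^\circ(z,t)\le F_P(z,\bar u)\qquad\text{for } z=\Phi_P(x),\ |x|\le R_1 .
\]
\item[(D3)] $R_2\ge R_1$ is such that solutions with $|x(0)|\le R_1$ and $|u|\le\bar u$ satisfy $|x|\le R_2$ on $[0,2h]$. The safeguard is UUB from radius $R_2$.
\item[(D4)] The cube $Z$ contains $\Phi_P(x)$ for $|x|\le R_2$. The numbers $L$ and $\bar v$ are such that every $F_P$ is regular and bounded by $\bar v$ on $Q$. The radius $R_*$ is given by Lemma \ref{lem:nf} for $R_2$ and $Q$.
\end{itemize}
By Lemma \ref{lem:nf}, (D2) and (D4) can always be met, and the constants in (D2) depend only on $n,B,Y,r'$. For regularity it suffices that, on $Q$, $F_P$ be $L$-Lipschitz in $z$ and $1/L\le b_P\le L$.

{\it Learning controller.} To produce the input on $I_k$, solve on $[t_{k-1},t_{k+1}]$ the predictor
\begin{equation}\label{eq:pred}
\dot{\hat z}_i=\hat z_{i+1}\quad(i<n),\qquad \dot{\hat z}_n=M_{k-1}(\hat z,u),\qquad \hat z(t_{k-1})=\check z(t_{k-1}^-).
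\end{equation}
On $I_{k-1}$, $u$ is the input already applied. On $I_k$ it is
\begin{equation}\label{eq:law}
u=\max\{-\bar u,\min\{\bar u,\hat u\}\},\qquad\text{where}\quad M_{k-1}(\hat z,\hat u)=v^\circ(\hat z,t).
\end{equation}
Since $M_{k-1}$ is regular, $\hat u$ exists, is unique, and is Lipschitz in $\hat z$ and continuous in $t$. So \eqref{eq:pred}--\eqref{eq:law} have a unique solution, and $u$ is uniformly continuous on $I_k$. Only measurements up to $t_{k-1}$ are used.

{\it Supervisor.} Each run of the safeguard is rounded up to a positive whole number of epochs. The memory is never cleared.
\begin{enumerate}
\item Run the safeguard for time $T_{R_0}$. Here $R_0$ is the given bound on $|x(0)|$ if there is one. Otherwise $R_0=\lceil|x(0)|\rceil+1$, which is known by time $h$.
\item Start a {\it learning phase} at the current time $t_m$, and apply $u=0$ on $I_m\cup I_{m+1}$.
\item At each $t_k$ with $k\ge m+2$, check whether $|x|<R_1$ on $[t_m,t_{k-1}]$. If so, apply \eqref{eq:law} on $I_k$. If not, end the phase, restart the safeguard with $t_k$ as its initial time, run it for time $T_{R_2}$, and return to step 2.
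\end{enumerate}

Let $u^*(t)$ be the ideal feedforward input, defined by $F_{P(t)}(z_d(t),u^*(t))=y_d^{(n)}(t)$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and consider any one of the following cases.
\begin{itemize}
\item[(a)] $\tau=0$, and $x(0)$ is arbitrary.
\item[(b)] $|x(0)|\le R$ for an arbitrary given $R$, and $\tau\le\tau^*$, where $\tau^*>0$ depends only on $n,B,Y,R$.
\item[(c)] $\tau>0$ and $x(0)$ are arbitrary, the class is forward complete, and some controller with delay $\tau$ is globally UUB.
\end{itemize}
Then there are a safeguard, an epoch length and constants satisfying (D1)--(D4). For this design there are $C,\eps^*>0$ such that the following hold for every $\eps\in[0,\eps^*]$, admissible schedule and command.
\begin{itemize}
\item[(i)] Whatever the changes and the errors $\nu_k$, the controller is UUB, globally in cases (a) and (c) and from radius $R$ in case (b).
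\item[(ii)] With a constant $C_0$ that depends only on the design and on $|x(0)|$,
\[
\int_0^{t_N}\bigl(|e|-C\eps\bigr)_+^{n+2}\,dt\le C_0+C\,\Gamma_N\qquad\text{for all }N.
\]
\item[(iii)] If $\Gamma_\infty<\infty$, the safeguard is called finitely often and
\[
\limsup_{t\to\infty}\bigl(|z-z_d|+|u-u^*|\bigr)\le C\eps .
\]
If also $\eps>0$, at most $C(1+\Gamma_\infty)\eps^{-(n+2)}$ slots are ever written.
\end{itemize}
In particular, for $\eps=0$ and exact derivatives, $\int_0^t|e|^{n+2}\le C_0+CV(t)$ for all $t$, and $e(t)\to0$ whenever $V(\infty)<\infty$.
\end{theorem}

Case (a) with a constant schedule is the setting of \cite{mk}. Case (c) gives the following equivalence at once.

\begin{corollary}\label{cor:eq}
Let Assumption \ref{ass} hold for a forward complete class, and let $\tau>0$. A globally UUB controller with delay $\tau$ exists if and only if there is one that also achieves $e(t)\to0$ for every initial state, command and admissible schedule with $V(\infty)<\infty$.
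\end{corollary}

The next result gives explicit classes to which case (c) applies.

\begin{corollary}\label{cor:any}
For all $n$, $\tau>0$ and $0<\underline g\le\bar g$ there is $\ell^*>0$ with the following property. Suppose that Assumption \ref{ass} holds and that, for some $A$ and all $P\in\mathcal P$,
\[
\underline g\le g_i\le\bar g,\qquad |f_i(\mathbf{x}_i)|\le A+\ell^*|\mathbf{x}_i| .
\]
Then case (c) holds with all schedules admissible. In particular, if the gains obey these bounds and $f_i=o(|\mathbf{x}_i|)$ at infinity uniformly over the class, then case (c) holds for every $\tau>0$.
\end{corollary}

No smallness is required of $A$ or of the derivatives of the $f_i$ and $g_i$. The proofs are given in the appendix.

\section{Discussion}\label{sec:disc}

\subsection{Illustration using a Second Order System}

The example in \cite{mk} has $f_i=0.1(x_i^2-x_i/2)$ and $g_i=1+0.1x_i^2$ for $i=1,2$. In each scenario there, the $f_i$ are scaled or shifted finitely many times. The plants involved form a finite class, so Assumption \ref{ass}(i) holds and $V(\infty)<\infty$. Theorem \ref{thm:main} gives $e\to0$ from every initial state without delay, and from any given ball for small delays.

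For such quadratic growth, case (b) cannot in general be made global. For $\dot x=x^2+u$ and $\tau>0$, the input on $[0,\tau)$ does not depend on $x(0)$. A large initial state therefore escapes before the first measurement arrives.

\subsection{Finite Differences}\label{sec:fd}

Exact derivatives are not needed when the number of changes is finite. Divide a processed epoch into cells of equal length $l_k$, and sample $y$ at $n+1$ equally spaced points of each cell. Use the difference quotients of orders $0,\dots,n$ as $(\check z,\check v)$ on that cell.

Suppose that $[t_k,t_{k+1}]$ contains no change. Then each quotient equals the corresponding derivative at some point of the cell, and clipping does not increase the error. Hence $\nu_k\le C(l_k+o_k)$, where $o_k$ is the largest oscillation of $u$ on a cell. The controller knows $u$, so it can make $l_k+o_k\le(k+1)^{-2}$. In the remaining epochs $\gamma_k\le1$. Thus $\Gamma_N$ is at most a constant plus twice the number of changes in $[0,t_N]$, and Theorem \ref{thm:main} with $\eps=0$ again gives $e\to0$.

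By \eqref{eq:gamma}, persistent estimation errors $\nu_k\le\eps/L$ do not contribute to $\Gamma_N$ at all. Under summable changes they lead to a finite memory and a residual error of at most $C\eps$.

\subsection{Summability of the Changes is Necessary}

Under a positive delay, no weaker condition on the sizes of the changes suffices, however far apart the changes are.

\begin{proposition}\label{prop:sum}
Let $n\ge1$ and $\tau,Y>0$. There are $c>0$ and a class with $g_i=1$ and $|f_i|\le1$, satisfying Assumption \ref{ass}(i), with the following property. Let $0<\theta_1<\theta_2<\cdots$ tend to infinity, and let $\delta_j\ge0$ satisfy $\sum_j\delta_j=\infty$. Then there is a command satisfying Assumption \ref{ass}(ii) such that, for every controller with delay $\tau$ and every initial state, some schedule gives $\limsup_{t\to\infty}|e|\ge c$. This schedule changes only at the times $\theta_j$, with sizes at most $\delta_j$.
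\end{proposition}

\subsection{A Memory of Fixed Dimension is Not Enough}

Consider a controller for $n=1$ of the form
\begin{equation}\label{eq:fin}
\dot\zeta=G(\zeta,x(t-\tau),y_d,\dot y_d),\qquad u=H(\zeta,x(t-\tau),y_d,\dot y_d),\qquad\zeta\in\R^m,
\end{equation}
with $G$ and $H$ locally Lipschitz and $\tau\ge0$. With smooth activations and gain bounds, the controller of \cite{mk} has this form for any number of neurons and memory vectors. The following dimension count is in the spirit of the internal model principle \cite{fw}.

\begin{proposition}\label{prop:fin}
Let $y_d=Y\sin t$. For every controller \eqref{eq:fin} there is a smooth $f$ with $|f|,|f'|\le1$ such that the closed loop with $\dot x=f(x)+u$ has no bounded solution with $e(t)\to0$.
\end{proposition}

By Theorem \ref{thm:first}, one controller with a growing memory achieves $e\to0$ for all of these plants. The improvement over \cite{mk} therefore cannot be obtained by retuning the controller of that paper.

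\section{Conclusion}

We gave a memory augmented controller for strict feedback systems with known signs and known local bounds. In the three cases of Theorem \ref{thm:main}, it turns ultimate boundedness into asymptotic tracking under summable abrupt changes. For forward complete classes this costs nothing in the admissible delay, and under a positive delay the summability condition is sharp. Our guarantee of zero limiting error uses noise-free measurements and a memory that may grow by one slot per epoch. A positive tolerance gives a finite memory and a proportional error. The results are theoretical, the constants have not been optimized, and we do not claim that the exponent $n+2$ is the best possible.

\section{Appendix}

Unless stated otherwise, $C$ and $c$ denote positive constants that may change from line to line. They depend on the class and the design, but not on $\eps$, time, the initial state, the schedule or the particular command.

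\subsection{Proof of Lemma \ref{lem:nf}}

{\it Proof}: Put $\phi_1=x_1$ and $\phi_{i+1}=\sum_{j\le i}(\partial_j\phi_i)(f_j+g_jx_{j+1})$ for $i\le n$. By induction,
\[
\phi_{i+1}=\psi_i(\mathbf{x}_i)+g_1\cdots g_i\,x_{i+1},
\]
and this is a fixed polynomial in $x_1,\dots,x_{i+1}$ and in the derivatives of $f_j,g_j$ of order at most $i-j$, $j\le i$. So $\phi_1,\dots,\phi_{n+1}$ are $C^1$, with $C^1$ bounds on bounded sets that depend only on $n$ and $B$.

Let $\Phi_P=(\phi_1,\dots,\phi_n)$. Its inverse is given recursively by $x_1=z_1$ and $x_{i+1}=(z_{i+1}-\psi_i)/(g_1\cdots g_i)$. Let $F_P(z,u)=\phi_{n+1}(\Phi_P^{-1}(z),u)$, so that $b_P=(g_1\cdots g_n)\circ\Phi_P^{-1}$. These formulas give the uniform bounds.

Choose $R_*\ge R$ to bound $|\Phi_P^{-1}(z)|$ for all $P$ and $(z,u)\in Q$. By the polynomial form, a change of size $\delta$ alters each $\phi_i$ by at most $C\delta$ for $|x|\le R_*$ and bounded $u$. For $(z,u)\in Q$ and $x=\Phi_P^{-1}(z)$,
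\[
|\Phi_{\tilde P}^{-1}(z)-x|=|\Phi_{\tilde P}^{-1}(\Phi_P(x))-\Phi_{\tilde P}^{-1}(\Phi_{\tilde P}(x))|\le C\delta .
\]
Hence $|F_P-F_{\tilde P}|\le C\delta$ on $Q$. $\blacksquare$

\subsection{Proof of Lemma \ref{lem:mem}}

{\it Proof}: By subadditivity of $\rho$, both endpoints of $J_{p,w}(q)$ are regular functions of $q$. Maxima and minima of regular functions are regular. So every $M_k$ is regular.

Let $k\in\mathcal W$, with slot $(p,w)$ taken at time $s$. Regularity gives
\[
M_k(p)-\rho(p-q)\le M_k(q)\le M_k(p)+\rho(q-p).
\]
Thus $M_k(q)$ is within $|M_k(p)-w|\le\eta_k$ of $J_{p,w}(q)$, which proves the second claim.

{\it The plant nearly lies in the interval.} Let $p^0=(z(s),u(s))\in Q$. Then $F_{P(s)}(p^0)=v(s)$ and $\rho(p-p^0)=\rho(p^0-p)=L|\check z(s)-z(s)|$. Regularity of $F_{P(s)}$ and subadditivity give, for $q\in Q$,
\[
w-L\nu_k-\rho(p-q)\le F_{P(s)}(q)\le w+L\nu_k+\rho(q-p).
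\]
So $F_{P(s)}(q)$ is within $(L\nu_k-\eps)_+$ of $J_{p,w}(q)$. This is at most $C\gamma_k$, because clipping bounds $\nu_k$ by a constant. Write $F^k=F_{P(t_k)}$. By Lemma \ref{lem:nf}, for every epoch, processed or not,
\begin{equation}\label{eq:drift}
\sup_Q|F_{P(t)}-F^k|\le\min\{C\Delta_k,2\bar v\}\le C\gamma_k,\qquad t\in[t_k,t_{k+1}].
\end{equation}
Therefore $F^k(q)$ is within $C\gamma_k$ of $J_{p,w}(q)$ for all $q\in Q$.

{\it A potential.} If $\Pi$ is the projection of $\R$ onto a closed interval, then $|a-\Pi b|=|a-\Pi a|+|\Pi a-\Pi b|$ for all $a,b$. Hence
\[
|\Pi a-b|\le|a-b|-|a-\Pi a|+2|b-\Pi b| .
\]
Apply this with $a=M_k(q)$ and $b=F^k(q)$, integrate over $Q$, and use \eqref{eq:drift} at $t=t_{k+1}$. For $\Psi_k=\int_Q|M_k-F^k|\,dq$ we obtain
\begin{equation}\label{eq:pot}
\Psi_{k+1}\le\Psi_k-\int_Q|M_{k+1}-M_k|\,dq+C\gamma_k .
\end{equation}
By \eqref{eq:drift}, this also holds for $k\notin\mathcal W$.

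{\it The gain from one write.} Let $k\in\mathcal W$. Since $J_{p,w}(p)=[w-\eps,w+\eps]$ and $\eta_k>4\eps$,
\[
|M_{k+1}(p)-M_k(p)|\ge\eta_k/2-\eps\ge\eta_k/4 .
\]
The difference $M_{k+1}-M_k$ is $2L$-Lipschitz, so its modulus is at least $\eta_k/8$ on the ball $|q-p|\le\eta_k/(16L)$. As $p$ lies in the box $Q$, this ball meets $Q$ in a set of volume at least $c\min\{1,\eta_k\}^{n+1}$. The integral in \eqref{eq:pot} is therefore at least $c\min\{1,\eta_k\}^{n+2}$. Sum \eqref{eq:pot} over $k<N$ and use $\Psi_N\ge0$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}

{\it Proof}: {\it Step 1: the design exists.} In case (c), take $h=\tau$ and use the given controller as the safeguard. Forward completeness provides $r'$ and $R_2$.

For (a) and (b) we use robust backstepping \cite{kkk,fk}. Put $\alpha_0=0$ and, for $1\le i\le n$,
\[
\xi_i=x_i-\alpha_{i-1},\qquad \alpha_i=-k_i(\mathbf{x}_i)\xi_i,\qquad
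\omega_i=f_i+g_{i-1}\xi_{i-1}-\sum_{j<i}(\partial_j\alpha_{i-1})(f_j+g_jx_{j+1}),
\]
where $g_0\xi_0=0$. For $W=\frac12\sum_i\xi_i^2$,
\begin{equation}\label{eq:W}
\dot W=\sum_{i=1}^n\bigl(-g_ik_i\xi_i^2+\xi_i\omega_i\bigr)+g_n\xi_n(u-\alpha_n).
\end{equation}
Once $k_1,\dots,k_{i-1}$ are fixed, $\omega_i$ is a function of $\mathbf{x}_i$ that is bounded on bounded sets, uniformly in $P$. So we can choose a smooth $k_i$, depending only on $n$ and $B$, with $g_ik_i\ge1+\omega_i^2$ for all $P$. Then, for every schedule,
\begin{equation}\label{eq:W2}
\dot W\le-2W+n/4+g_n\xi_n\bigl(u-\alpha_n(x)\bigr).
\end{equation}
The function $W$ does not depend on $P$ and has compact sublevel sets. Let $r$ bound $|x|$ on $\{W\le n\}$. Put $r'=r+1$, take $R_1$ and $\bar u$ from (D2), and put $R_2=R_1+1$. None of these depends on $h$. Since $\dot x$ is uniformly bounded for $|x|\le R_2$ and $|u|\le\bar u$, (D1) and the first part of (D3) hold for all small $h$.

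In case (a), fix such an $h$. By \eqref{eq:W2}, the safeguard $u=\alpha_n(x)$ is globally UUB with ultimate radius $r$.

In case (b), let the safeguard be $u=0$ for $t<h$ and $u(t)=\alpha_n(x(t-h))$ afterwards. Let $W_0\ge n$ bound $W$ on $|x|\le\max\{R,R_2\}$, and start in this ball. Up to the first time at which $W=W_0+1$, the quantities $u$, $\dot x$ and $\dot W$ have bounds independent of $h$. For small $h$, that time therefore exceeds $h$. From $t=h$ up to that time, the last term of \eqref{eq:W2} is $O(h)$, so $\dot W\le-2W+n/2$ for small $h$. Hence $W$ never reaches $W_0+1$, and $W\le n$ after a uniform time. Fix such an $h$ and set $\tau^*=h$.

{\it Step 2: boundedness.} Consider a learning phase that starts at $t_m$ with $|x(t_m)|\le r$. Let $t^*\le\infty$ be the first time in the phase at which $|x|=R_1$. By (D1) and (D2), $t^*>t_{m+2}$ and $\|\tilde z(t_{m+2})\|\le E$. If $t^*\in(t_k,t_{k+1}]$, the phase ends at $t_{k+2}<t^*+2h$. Since $|u|\le\bar u$, (D3) gives $|x|\le R_2$ throughout the phase.

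The shifted schedule is admissible. So the next run of the safeguard keeps $|x|+|u|\le S_{R_2}$ and ends with $|x|\le r$. The first run also ends with $|x|\le r$. By induction the solution exists for all time, and after the first run it is bounded independently of $x(0)$. This proves (i). The slots lie in $Q\times[-\bar v,\bar v]$, so for $\eps\le1$ the models are uniformly bounded on $Q$, and the predictor state is bounded as well.

In learning phases $(z,u)\in Q$, so Lemma \ref{lem:mem} applies. Put $\sigma_k=\gamma_k+\min\{1,\eta_k\}$ for $k\in\mathcal W$, and $\sigma_k=\gamma_k$ otherwise. Since $\gamma_k\le1$,
\begin{equation}\label{eq:sig}
\sum_{k<N}\sigma_k^{n+2}\le C(1+\Gamma_N).
\end{equation}

{\it Step 3: one epoch.} In the phase above, let $k\ge m+2$ and $t_k<t^*$, so that \eqref{eq:law} is used on $I_k$. Put $d_k=\eps+\sigma_{k-2}+\sigma_{k-1}+\sigma_k$. We claim that
\begin{equation}\label{eq:one}
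\|\tilde z(t)\|\le\exp\bigl(-(t-t_k)/2\bigr)\|\tilde z(t_k)\|+Cd_k,\qquad t_k\le t\le\min\{t_{k+1},t^*\}.
\end{equation}
If $d_k\ge1$, this holds because $\tilde z$ is bounded for $|x|\le R_1$.

Let $d_k<1$. For $j\in\{k-2,k-1,k\}$, no truncation at $1$ occurs in $\sigma_j$. Thus $\Delta_j\le d_k$, $L\nu_j\le d_k$ and $\eta_j\le4d_k$. On $I_j$ we have $|M_j(z,u)-v|\le\eta_j+L\nu_j$. Also $|M_k-M_{k-1}|\le\eta_{k-1}$. Hence
\[
|M_{k-1}(z,u)-v|\le Cd_k\qquad\text{on }I_{k-1}\cup I_k .
\]
So $z$ satisfies the differential equation in \eqref{eq:pred}, with the same input, up to an additive error $Cd_k$ and up to its jumps. By Lemma \ref{lem:nf}, the jumps in $[t_{k-1},t_{k+1}]$ have total size at most $C(\Delta_{k-1}+\Delta_k)$. Moreover $|\hat z(t_{k-1})-z(t_{k-1}^-)|\le\nu_{k-2}$. As $M_{k-1}$ is $L$-Lipschitz, Gronwall's inequality on this interval of length $2h$ gives $|\hat z-z|\le Cd_k$. Therefore, on $I_k$,
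\begin{equation}\label{eq:D}
D:=|v-M_{k-1}(\hat z,u)|+|v^\circ(\hat z,t)-v^\circ(z,t)|\le Cd_k .
\end{equation}
We next show that
\begin{equation}\label{eq:v}
|v-v^\circ(z,t)|\le D\qquad\text{for }t\in I_k,\ t\le t^* .
\end{equation}
If $u=\hat u$, then $M_{k-1}(\hat z,u)=v^\circ(\hat z,t)$, and \eqref{eq:v} is the triangle inequality. If $\hat u>\bar u$, then $u=\bar u$ and $M_{k-1}(\hat z,u)\le v^\circ(\hat z,t)$ by monotonicity, while $v\ge v^\circ(z,t)$ by (D2). Thus
\[
0\le v-v^\circ(z,t)\le v-M_{k-1}(\hat z,u)+v^\circ(\hat z,t)-v^\circ(z,t)\le D .
\]
The case $\hat u<-\bar u$ is symmetric.

Between changes, $\dot{\tilde z}=\Lambda\tilde z+(0,\dots,0,v-v^\circ(z,t))^T$. Variation of constants, with \eqref{eq:D}, \eqref{eq:v} and the bound on the jumps, proves \eqref{eq:one}.

{\it Step 4: the number of phases.} Let $\lambda=\exp(-h/2)$. Iterating \eqref{eq:one} gives, for $k$ and $t$ as there,
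\begin{equation}\label{eq:iter}
\|\tilde z(t)\|\le E\exp\bigl(-(t-t_{m+2})/2\bigr)+C_1\eps+C_1\sum_{j=m}^k\lambda^{k-j}\sigma_j ,
\end{equation}
with $C_1$ independent of $\eps$. Put $\eps^*=\min\{1/4,1/(2C_1)\}$. If $t^*<\infty$, then $\|\tilde z(t^*)\|\ge E+1$ by (D2). So \eqref{eq:iter} forces $\sigma_j\ge(1-\lambda)/(2C_1)$ for some epoch $j$ of this phase. Distinct phases are disjoint. By \eqref{eq:sig}, at most $C(1+\Gamma_N)$ phases end by time $t_N$, and at most one more has begun.

{\it Step 5: conclusions.} We have $|e|\le\|\tilde z\|$. By \eqref{eq:iter} and Jensen's inequality, for $t\in I_k\cap[t_{m+2},t^*)$,
\[
(|e|-C_1\eps)_+^{n+2}\le C\exp\bigl(-(t-t_{m+2})/2\bigr)+C\sum_{j=m}^k\lambda^{k-j}\sigma_j^{n+2}.
\]
The integral over $[t_{m+2},t^*)\cap[0,t_N)$ is thus at most $C+C\sum_j\sigma_j^{n+2}$, where $j<N$ runs over the epochs of the phase. The rest of the phase and the following run of the safeguard have bounded length and bounded error, so they contribute at most $C$. The first run contributes an amount bounded in terms of $|x(0)|$. Summing over the phases and using Step 4 and \eqref{eq:sig} proves (ii).

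Let $\Gamma_\infty<\infty$. By Step 4 there is a last learning phase, and $t^*=\infty$ in it. By \eqref{eq:sig}, $\sigma_k\to0$. Hence \eqref{eq:iter} gives $\limsup\|\tilde z\|\le C_1\eps$. Eventually $d_k<1$, so \eqref{eq:D} and \eqref{eq:v} give $\limsup|v-y_d^{(n)}|\le C\eps$. The map $(z,v)\mapsto(v-a_P(z))/b_P(z)$ is uniformly Lipschitz on bounded sets. For $P=P(t)$ it sends $(z,v)$ to $u$ and $(z_d,y_d^{(n)})$ to $u^*$, which gives the bound on $u-u^*$. Every $k\in\mathcal W$ has $\sigma_k\ge4\eps$, so \eqref{eq:sig} bounds the number of slots. This proves (iii).

For the final statement, take $N=\lfloor t/h\rfloor$, use $\Gamma_N\le2V(t)$, and absorb the integral over $[t_N,t]$ into $C_0$. $\blacksquare$

\subsection{Proof of Corollary \ref{cor:any}}

{\it Proof}: Linear growth gives forward completeness, so it remains to find a globally UUB controller. For $\kappa>0$, put $s=\kappa t$ and $\chi_i=\kappa^{1-i}x_i$ for $1\le i\le n+1$. Write $\chi=(\chi_1,\dots,\chi_n)$. The delay becomes $\tau_0=\kappa\tau$, and
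\[
d\chi_i/ds=g_i\chi_{i+1}+\varphi_i,\qquad \varphi_i=\kappa^{-i}f_i,\qquad |\varphi|\le K_\kappa(A+\ell^*|\chi|),
\]
where $K_\kappa$ depends only on $n$ and $\kappa$. We take $\tau_0\le1$ and $\ell^*=\tau_0/K_\kappa$. In this proof $C$, $C_2$ and the $c_i$ depend only on $n,\underline g,\bar g$.

Repeat the construction leading to \eqref{eq:W} in the variables $\chi$, with the $f_i$ omitted and with constant gains $k_i$. Then $W$ is a positive definite quadratic form and $\alpha_n$ is linear. Also $|\omega_i|\le c_i\sqrt{2W}$, where $c_i$ is determined by $\bar g$ and $k_1,\dots,k_{i-1}$. Since $|\xi_i\omega_i|\le nc_i^2\xi_i^2/2+W/n$, the choice $k_i=(1+nc_i^2/2)/\underline g$ gives
\[
dW/ds\le-W+C\sqrt W\bigl(|\varphi|+|\chi_{n+1}-\alpha_n(\chi)|\bigr).
\]
Apply $\chi_{n+1}(s)=\alpha_n(\chi(s-\tau_0))$ for $s\ge\tau_0$, and zero before. Let a bar over $W$ or $U$ denote the maximum over $[s-2\tau_0,s]$. For $s\ge2\tau_0$, integrating $d\chi/ds$ over $[s-\tau_0,s]$ gives
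\[
|\chi_{n+1}-\alpha_n(\chi)|\le C\tau_0\bigl(\sqrt{\bar W}+K_\kappa A\bigr).
\]
Hence $dW/ds\le-W+C_2\tau_0\bar W+C_2K_\kappa A\sqrt W$. Fix $\kappa$ so that $\tau_0=\min\{1,1/(4C_2)\}$. With $A'=(C_2K_\kappa A)^2$,
\[
dW/ds\le-W+\tfrac12\bar W+A' .
\]
So $U=(W-2A')_+$ satisfies $D^+U\le-U+\frac12\bar U$. Halanay's inequality \cite{hal} states that a continuous $U\ge0$ with $D^+U\le-aU+b\bar U$ for $s\ge s_0$, where $a>b>0$, obeys $U(s)\le\bar U(s_0)\exp(-\mu(s-s_0))$. Here $\mu>0$ depends only on $a$, $b$ and the length of the window. On $[0,2\tau_0]$, linear growth bounds $W$ in terms of $|x(0)|$. The controller is therefore globally UUB, uniformly over all schedules.

Finally, uniform sublinear growth and Assumption \ref{ass} give the required bound on $f_i$ for every $\ell^*>0$, with a suitable $A$. $\blacksquare$

\subsection{Proof of Proposition \ref{prop:sum}}

{\it Proof}: Choose $\beta>0$ and a smooth pulse $y_p$, supported in $[0,\tau]$ and equal to $3\beta$ on $[\tau/3,2\tau/3]$, whose derivatives of orders $0,\dots,n$ are bounded by $Y$. Let $\phi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\beta]$ and to $1$ on $[2\beta,\infty)$. The class consists of the integrator chains
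\[
y^{(n)}=\vartheta\phi(y)+u,\qquad\vartheta\in[0,1].
\]
A change from $\vartheta$ to $\tilde\vartheta$ has size at most $|\vartheta-\tilde\vartheta|$. Put $c=\min\{\beta,\frac12(\tau/(6n))^n\}$.

Let $s_0=0$. Choose $s_m>s_{m-1}+\tau$ so that the $\delta_j$ with $\theta_j\in(s_{m-1}+\tau,s_m)$ sum to at least $1$. Let $y_d(t)=\sum_{m\ge1}y_p(t-s_m)$.

Start with $\vartheta=0$ on $[0,\tau]$, and suppose the schedule has been fixed up to time $s_{m-1}+\tau$. The permitted changes can bring $\vartheta$ to either $0$ or $1$ before $s_m$. Consider these two continuations, with $\vartheta$ then held constant up to $s_m+\tau$, and call their outputs $y^0$ and $y^1$. Suppose that both have $|e|<c$ on $[s_{m-1}+\tau,s_m+\tau]$.

On $[s_{m-1}+\tau,s_m]$ both outputs are below $\beta$, so $\phi$ vanishes along both. By induction over intervals of length $\tau$, the two trajectories agree up to $s_m$. The two inputs then agree up to $s_m+\tau$. On the middle third of the pulse $y^1>2\beta$, so $(y^1-y^0)^{(n)}=1$ there. The $n$th difference with step $\tau/(3n)$ over this third gives
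\[
\bigl(\tau/(3n)\bigr)^n\le2^n\max|y^1-y^0|<2^{n+1}c,
\]
which contradicts the choice of $c$.

So one continuation has $|e|\ge c$ somewhere in $[s_{m-1}+\tau,s_m+\tau]$. Select it and proceed to $m+1$. $\blacksquare$

\subsection{Proof of Proposition \ref{prop:fin}}

{\it Proof}: For $\vartheta\in\R^{m+1}$, let $f_\vartheta(x)=\sum_{j=0}^m\vartheta_j\tanh^jx$. Suppose that the closed loop with $f_\vartheta$ has a bounded solution with $e\to0$. For large integers $k$, the functions $\zeta(\cdot+2\pi k)$ are uniformly bounded and uniformly Lipschitz on $[0,1]$. A subsequence converges uniformly to a solution $\bar\zeta$ of
\[
\dot{\bar\zeta}=G\bigl(\bar\zeta,Y\sin(t-\tau),Y\sin t,Y\cos t\bigr).
\]
This equation does not involve $\vartheta$. Passing to the limit in the integrated plant equation and differentiating gives
\[
f_\vartheta(Y\sin t)=Y\cos t-H\bigl(\bar\zeta(t),Y\sin(t-\tau),Y\sin t,Y\cos t\bigr),\qquad0\le t\le1 .
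\]
At $m+1$ fixed distinct times in $[0,1]$, this is an invertible Vandermonde system for $\vartheta$. So $\vartheta$ is the image of $\bar\zeta(0)$ under a fixed locally Lipschitz map. Its domain is the open set of initial values in $\R^m$ whose solutions exist on $[0,1]$. The image of such a map has Lebesgue measure zero in $\R^{m+1}$. Any sufficiently small $\vartheta$ outside this image gives the required $f$. $\blacksquare$

\end{document}
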